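# A Sharp Law of Robustness for Large Log-Concave Samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** Peter showed that, for normalized log-concave covariates in $\mathbb R^d$, fitting $n$ labels below the noise level with a class of complexity $Q\le61n$ requires a Lipschitz constant of order $\sqrt{nd/Q}$. We determine how far this rate and this capacity condition can be improved. Both answers depend on $\Lambda=1+\log n/\log(ed/\log n)$, which grows from a constant to order $d$ as $n$ grows from polynomial to exponential in $d$. For every log-concave law, the rate improves by the factor $\sqrt\Lambda$. The improved rate is attained by every log-concave law whose Poincaré constant is comparable to its average coordinate variance. In particular, at $Q\asymp n$ the Bubeck–Sellke bound is tight for Gaussian data only when $n$ is polynomial in $d$. The capacity condition relaxes to $Q\lesssim\Lambda n$, and a product of Laplace laws shows that this is the limit.

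## 1 Introduction

The law of robustness of Bubeck and Sellke (2021) relates the size of a model to its smoothness. If the covariates have Gaussian concentration, a function from a class of complexity $Q$ that fits $n$ labels $\varepsilon$ below the noise level satisfies
$$\operatorname{Lip}(f)\gtrsim\varepsilon\sqrt{nd/Q}.\tag{1}$$
Peter (2026) extended (1) to exponential concentration, and hence to log-concave covariates, under the capacity condition $Q\le61n$. For larger $Q$ he obtained the rate $\varepsilon\sqrt d\,n/Q$, together with a matching example in dimension $d=e^{\Theta(Q)}$.

The construction with which Bubeck and Sellke match (1) needs $Q\gtrsim n\log n$, so it does not reach the range of Peter's theorem. We show that in this range (1) misses a factor that depends on the sample size.

Both earlier proofs subtract from each predictor its mean and then apply concentration to the remainder. Subtracting the mean is harmless because constants cannot correlate with the noise. A large sample lets us subtract much more, namely any function from a class of small Rademacher complexity. We construct such a class from the low frequencies of the Langevin operator. The remainder still has an exponential tail, and its scale is smaller by the factor $\sqrt\Lambda$.

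### 1.1 Main Results

Suppose that the covariate law $\mu$ has Poincaré constant $C_P(\mu)\le c/d$. For $n\le e^d$, put
$$k:=\frac Qn,\qquad \Lambda:=1+\frac{\log n}{\log(ed/\log n)},$$
$$L^\star:=\frac{\varepsilon}{2^9}\sqrt{\frac{d}{9ck}},\qquad 
L^\sharp:=\varepsilon\sqrt{\frac{d\Lambda}{c}}\,\min\Big\{\frac1{\sqrt k},\frac1k\Big\}.$$
Here $L^\star$ is Peter's threshold. Our results are as follows.

**(A) A larger threshold (Theorem 4.1).** For every log-concave $\mu$ and every $Q$, a below-noise fit has Lipschitz constant at least an absolute multiple of $L^\sharp$.

**(B) Sharpness (Theorems 4.2 and 4.3).** For $k\le61$, the level $L^\sharp$ is attained by every log-concave $\mu$ with $\operatorname{tr}\operatorname{Cov}(\mu)\gtrsim c$. For $6\le k\le\log(nd)$, it is attained by a product of Laplace laws.

**(C) The optimal capacity condition (Corollary 4.4).** Over log-concave covariates, the threshold $L^\star$ first fails at $Q\asymp\Lambda n$.

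| | Peter (2026) | This paper | Attained by |
|---|---|---|---|
| threshold, $k\le61$ | $\varepsilon\sqrt{d/(ck)}$ | $\varepsilon\sqrt{d\Lambda/(ck)}$ | every law in (B) |
| threshold, $6\le k\le\log(nd)$ | $\varepsilon\sqrt{d/c}\,/k$ | $\varepsilon\sqrt{d\Lambda/c}\,/k$ | product Laplace |
| validity of $L^\star$ | $k\le61$ | $k\lesssim\Lambda$ | product Laplace |

*Table 1.1: Results for log-concave covariates, with thresholds given up to constant factors.*

For example, if $n=\exp(d^{\gamma})$ with $0<\gamma<1$ fixed, the gain over (1) at $Q\asymp n$ is of order $d^{\gamma/2}/\sqrt{\log d}$.

**Scope and finite-sample conditions.** With $\delta$ denoting the failure probability, we assume throughout that
$$n\varepsilon^2\ge2^{12}\log(16/\delta),\qquad \log^2(1/\varepsilon)\le\log n\le d.\tag{2}$$
The first condition is Peter's. It implies $\log^2(1/\varepsilon)\le\log n$ when $\varepsilon\ge1/20$. The constructions also need $d/\log n$ to exceed a constant and $\varepsilon$ to be small enough.

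All results are stated in terms of $C_P(\mu)$ and do not use the KLS conjecture. If $\operatorname{Cov}(\mu)=I/d$, one may take $c=O(\log d)$ by Klartag (2023), and $c=O(1)$ by the preprint of Bizeul, Klartag and Lehec (2026). Granting the latter, the first part of (B) covers all such log-concave laws with absolute constants.

### 1.2 Related Work

The closest results are Theorem 4.7 and Propositions 4.8 and 4.9 of Peter (2026). His concluding section asks how far the capacity condition can be relaxed, and (C) answers this for log-concave covariates. The bound $\Omega(\varepsilon n^{1/d})$ of Wu, Huang and Zhang (2023) also grows with $n$, but it is only of order $\varepsilon$ in our range.

The ratio $\log n/\log d$ appears in the minimax rate for Lipschitz regression found by Bizeul and Klartag (2025). Their upper bound assumes polynomial approximation at the Gaussian rate. That assumption holds for strongly log-concave laws and fails for the Laplace law (Bizeul and Klartag, 2026). Milman (2018) compared the spectra of strongly log-concave laws with the Gaussian spectrum. We need arbitrary log-concave laws, and we need an exponential tail for the approximation error, because an $L^2$ bound is too weak for the union bound when $Q\gg n$.

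Eldan and Lehec (2014) and Brazitikos (2026) recover Gaussian behavior for log-concave laws up to logarithmic losses. Gaussian concentration alone cannot give (A), as Remark 4.5 shows.

Several tools are borrowed. Lemma 3.1 uses the operator on vector fields of Helffer and Sjöstrand (1994). The clipping in Proposition 3.3 resembles adaptive truncation in chaining (Ossiander, 1987). Appendix A smooths a bounded function of a random polynomial, in the spirit of the entropy lower bound of Bizeul and Klartag (2025). Appendix B uses exponential random shifts, as in Miller, Peng and Xu (2013), and the Bhattacharyya bound from channel coding.

## 2 Preliminaries

### 2.1 Basic Notation and the Regression Model

The letters $a,C$ denote positive absolute constants that may change between occurrences. We write $[u]_r$ for $u$ clipped to $[-r,r]$, and
$$h:=\log n,\qquad T:=\log(ed/h)\ge1,\qquad\text{so that }\Lambda=1+h/T.$$
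The Poincaré constant is the least $C_P$ such that $\operatorname{Var}_\mu f\le C_P\int|\nabla f|^2d\mu$ for all smooth $f$.

The pairs $(x_i,y_i)_{i\le n}$ are i.i.d. in $\mathbb R^d\times[-1,1]$, with $x_i\sim\mu$. Put $z_i:=y_i-\mathbb E[y_i\mid x_i]$ and $\sigma^2:=\mathbb Ez_i^2$, and fix $\varepsilon\in(0,\sigma^2]$ and $\delta\in(0,1)$. A function $f$ is a *fit* if
$$\frac1n\sum_i(f(x_i)-y_i)^2\le\sigma^2-\varepsilon.$$
*Random-sign labels* are uniform on $\{\pm1\}$ and independent of the covariates. For them $\sigma^2=1$.

A class $\{f_w:w\in\mathcal W\}$ has a *$(p,J,W)$-parametrization*, where $J,W\ge1$, if $\mathcal W\subseteq\mathbb R^p$ has diameter at most $W$ in some norm and $\|f_w-f_{w'}\|_\infty\le J\|w-w'\|$. Its complexity is
$$Q:=p\log(48WJ/\varepsilon)+\log(16/\delta).$$

Like Peter's example, our constructions are finite classes. Indexing $N\ge2$ functions with values in $[-1,1]$ by equally spaced points of $[0,1]$ gives a $(1,2N,1)$-parametrization. By (2), it has
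$$Q\le\log N+n\varepsilon/100.\tag{3}$$
Enlarging $J$ realizes every larger value of $Q$.

### 2.2 Probabilistic Toolbox

The first fact is the reduction of Bubeck and Sellke. This form combines Lemmas 3.2–3.5 and 3.10 of Peter (2026), as in the proof of his Proposition 3.12.

**Fact 2.1 (Reduction to a net).** For every $\ell>0$ there is a deterministic set $\mathcal N$ of at most $\frac\delta{16}e^Q$ functions $\mathbb R^d\to[-1,1]$, each $\ell$-Lipschitz, with the following property. Outside an event of probability at most $\delta/8$, if the class contains an $\ell$-Lipschitz fit, then $\max_{f\in\mathcal N}\frac1n\sum_iz_if(x_i)\ge\varepsilon/8$.

**Fact 2.2 (Exponential concentration; Peter, 2026, Proposition 4.3).** If $C_P(\mu)\le1$ and $f$ is $1$-Lipschitz, then $\mu(|f-\int f\,d\mu|\ge u)\le2e^{-u/3}$ for $u\ge0$. The case of unbounded $f$ follows by truncation.

**Fact 2.3 (Pairing tail).** If $\mu(|A|\ge u)\le2e^{-u/\rho}$ for all $u\ge0$, then
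$$\mathbb P\Big[\frac1n\sum_iz_iA(x_i)\ge8\rho(\sqrt k+k)\Big]\le e^{-kn}.$$
Indeed, Lemma 4.4 of Peter (2026) gives $\mathbb Ee^{\theta z_iA(x_i)}\le e^{16\theta^2\rho^2}$ for $|\theta|\le1/(4\rho)$. Apply Markov's inequality with $\theta=\min\{1,\sqrt k\}/(4\rho)$.

### 2.3 The Langevin Flow

Call $\mu=e^{-V}dx$ *regular* if $V$ is smooth and convex and each of its derivatives of order at least two is bounded. If $\mu$ is log-concave, then $\mu*N(0,\eta I)$ is regular, because these derivatives are given by cumulants of strongly log-concave laws. Its Poincaré constant is at most $C_P(\mu)+\eta$.

For regular $\mu$, let $\Phi_t(x)$ solve $dX_t=-\nabla V(X_t)\,dt+\sqrt2\,dB_t$ with $X_0=x$, using one Brownian motion for all $x$. The semigroup $P_tf(x):=\mathbb Ef(\Phi_t(x))$ is self-adjoint on $L^2(\mu)$, with generator $\mathsf L=\Delta-\nabla V\cdot\nabla$.

**Fact 2.4.** Let $\mu$ be regular.

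(a) The map $\Phi_t(x)$ is $1$-Lipschitz in $x$. It is $\sqrt{2t}$-Lipschitz in $B$ for the Cameron–Martin norm.

(b) For Borel $\varphi\ge0$, we have $(P_t\varphi(x))^2\le P_t(\varphi^2)(y)\,e^{|x-y|^2/(2t)}$.

(c) For $\ell$-Lipschitz $f$ and $u\ge0$, we have $\mu(|f-P_tf|\ge u)\le2e^{-u^2/(4t\ell^2)}$.

Part (a) follows from monotonicity of $\nabla V$. Part (b) is the Harnack inequality of Wang (1997). For (c), run the stationary process forward and backward as in Lyons and Zheng (1988). This writes $f(X_0)-f(X_t)$ as half the difference of two continuous martingales, each of quadratic variation at most $2t\ell^2$. Cauchy–Schwarz and Jensen's inequality then give $\int e^{\theta(f-P_tf)}d\mu\le e^{\theta^2t\ell^2}$ for all real $\theta$.

## 3 Concentration around a Low-Frequency Centering

In this section $\mu$ is regular and $C_P(\mu)\le1$.

### 3.1 The Lemmas

The first lemma says that typical trajectories merge in time of order $\log d$.

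**Lemma 3.1 (Average contraction).** With $\bar\Phi_t:=\int\Phi_t\,d\mu$,
$$\mathbb E\int|\Phi_t-\bar\Phi_t|^2d\mu\le de^{-t/2}.$$

*Proof.* Let $H:=\nabla^2V$. For a smooth vector field $u$ that is bounded together with its derivatives, put
$$\mathcal E(u):=\int\big(\|\nabla u\|_{\rm HS}^2+\langle Hu,u\rangle\big)d\mu,\qquad \operatorname{div}_\mu u:=\operatorname{div}u-\langle\nabla V,u\rangle.$$
Two integrations by parts give
$$\int(\operatorname{div}_\mu u)^2d\mu=\int\Big(\sum_{i,j}\partial_iu_j\,\partial_ju_i+\langle Hu,u\rangle\Big)d\mu\le\mathcal E(u).$$
Let $\bar x$ be the mean of $\mu$. For a unit vector $e$, the function $\langle x,e\rangle$ has variance at most $1$, so
$$\int\langle u,e\rangle\,d\mu=-\int\langle x-\bar x,e\rangle\operatorname{div}_\mu u\,d\mu\le\mathcal E(u)^{1/2}.$$
This bounds the mean of $u$. The Poincaré inequality bounds the variances of its coordinates, and we obtain
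$$\int|u|^2d\mu\le2\mathcal E(u).\tag{4}$$

The Jacobian $D_t$ of $\Phi_t$ solves $\dot D_t=-H(\Phi_t)D_t$ with $D_0=I$. Put $M_t(x):=\mathbb E[D_t^\top D_t]$. By regularity, $M_t$ and each of its spatial derivatives are bounded, locally uniformly in $t$. The Markov property gives $M_{t+s}(x)=\mathbb E[D_s^\top M_t(\Phi_s(x))D_s]$. Differentiating at $s=0$ yields
$$\partial_tM_t=\mathsf LM_t-HM_t-M_tH.$$
Since $H\succeq0$, applying (4) to the columns of $M_t$ gives
$$\frac d{dt}\int\|M_t\|_{\rm HS}^2d\mu=-2\int\big(\|\nabla M_t\|_{\rm HS}^2+2\operatorname{tr}(M_tHM_t)\big)d\mu\le-\int\|M_t\|_{\rm HS}^2d\mu.$$
Hence $\int\|M_t\|_{\rm HS}^2d\mu\le de^{-t}$, and so $\mathbb E\int\|D_t\|_{\rm HS}^2d\mu=\int\operatorname{tr}M_t\,d\mu\le de^{-t/2}$. To finish, apply the Poincaré inequality to the coordinates of $\Phi_t$ with $B$ fixed. ∎

Set
$$\lambda:=\frac h{6600\,T},$$
and let $\Pi$ be the spectral projection of $-\mathsf L$ onto $[0,\lambda]$. This projection can have infinite rank. At typical points, however, its kernel is of size at most $4\sqrt n$.

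**Lemma 3.2 (Few low frequencies at typical points).** There is a Borel set $G$ with $\mu(G^c)\le2e^{-2\sqrt h}$, and there are vectors $\kappa_x\in L^2(\mu)$ with $\|\kappa_x\|_2^2\le4e^{h/2}$ for $x\in G$, such that $x\mapsto\langle\varphi,\kappa_x\rangle$ is a version of $\Pi\varphi$ on $G$ for every $\varphi\in L^2(\mu)$.

*Proof.* Put $t:=25T$ and $\psi(x):=\mathbb E|\Phi_t(x)-\bar\Phi_t|$. The function $\psi$ is $1$-Lipschitz, and Lemma 3.1 gives $\int\psi^2d\mu\le de^{-t/2}\le h$. Let $G:=\{\psi\le7\sqrt h\}$. Fact 2.2 gives $\mu(G^c)\le2e^{-2\sqrt h}\le1/2$.

Fix $x,y\in G$ and let $R:=|\Phi_t(x)-\Phi_t(y)|$. Then $\mathbb ER\le14\sqrt h$. By Fact 2.4(a) and Gaussian concentration, $\mathbb P[R>\mathbb ER+u]\le e^{-u^2/(16t)}$. With $t':=32t\ge800$, it follows that
$$\mathbb Ee^{R^2/(2t')}\le e^{196h/t'}\,\mathbb Ee^{(R-\mathbb ER)_+^2/t'}\le2e^{h/4}.$$
Let $t_*:=t+t'=825T$. Apply Fact 2.4(b) at time $t'$ to the points $\Phi_t(x)$ and $\Phi_t(y)$, and then use Cauchy–Schwarz. For $\varphi\ge0$ this gives
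$$(P_{t_*}\varphi(x))^2\le P_{t_*}(\varphi^2)(y)\,\mathbb Ee^{R^2/(2t')}\le2e^{h/4}P_{t_*}(\varphi^2)(y).$$
Integrating over $y\in G$ shows that $|P_{t_*}\varphi(x)|^2\le4e^{h/4}\|\varphi\|_2^2$ for every $\varphi\in L^2(\mu)$.

Finally, $\Pi\varphi=P_{t_*}(e^{-t_*\mathsf L}\Pi\varphi)$, and the operator $e^{-t_*\mathsf L}\Pi$ has norm at most $e^{\lambda t_*}=e^{h/8}$. The Riesz representation theorem provides $\kappa_x$. ∎

### 3.2 The Centering

The spectral theorem controls $f-\Pi f$ only in $L^2$. To obtain an exponential tail, we combine projections taken after different amounts of smoothing.

**Proposition 3.3 (Improved concentration).** Let $\mathcal N$ be a finite set of $\ell$-Lipschitz functions $\mathbb R^d\to[-1,1]$. There are Borel functions $b_f:\mathbb R^d\to[-1,1]$, for $f\in\mathcal N$, such that
$$\mu(|f-b_f|\ge u)\le2\exp\Big(-\frac{u\sqrt\lambda}{72\,\ell}\Big)\qquad(u\ge0),\tag{5}$$
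$$\mathbb E\max_{f\in\mathcal N}\frac1n\sum_iz_ib_f(x_i)\le60e^{-h/4}+4e^{-2\sqrt h}.\tag{6}$$

*Proof.* Put $\rho:=\ell/\sqrt\lambda$, and let $m\ge0$ be the least integer with $2^m\rho\ge1$. For $0\le j<m$, set $t_j:=2^j/\lambda$ and $f_j:=\Pi P_{t_j}f$. Set $f_m:=0$. We choose versions with $f_j(x)=\langle f_j,\kappa_x\rangle$ on $G$, and define
$$b_f:=\Big[\sum_{j<m}[f_j-f_{j+1}]_{9\cdot2^j\rho}\Big]_1.$$
Since $\int|\nabla f|^2d\mu\le\ell^2$, the spectral theorem gives
$$\|f-P_{t_j}f\|_2\le2^{j/2}\rho,\qquad\|P_{t_j}f-f_j\|_2\le e^{-2^j}\rho\qquad(j<m).\tag{7}$$

*The tail.* Apply Fact 2.4(c) with $u=2^{j+1}\rho$, and apply Chebyshev's inequality to the second term of (7). This gives
$$\mu(|f-f_j|>3\cdot2^j\rho)\le3e^{-2^j}.$$
For $j=m$ the set on the left is empty.

Fix $i\le m$, and consider a point where $|f-f_j|\le3\cdot2^j\rho$ for all $i\le j\le m$. There the terms with $j\ge i$ are not clipped, so they sum to $f_i$. The earlier terms contribute at most $9\cdot2^i\rho$ in absolute value. Therefore
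$$\mu(|f-b_f|>12\cdot2^i\rho)\le\sum_{j\ge i}3e^{-2^j}\le5e^{-2^i}.$$
This is trivial for $i>m$, since $|f-b_f|\le2$. It follows that $\mu(|f-b_f|\ge u)\le\min\{1,5e^{-u/(24\rho)}\}\le2e^{-u/(72\rho)}$.

*The complexity.* Sample points outside $G$ contribute at most $2\mu(G^c)$ to (6). For the others, condition on the covariates. The $z_i$ are then independent, centered and bounded by $2$. By convexity we may replace them by $2\xi_i$, where the $\xi_i$ are independent uniform signs.

Composing with a $1$-Lipschitz map does not increase a Rademacher average (Ledoux and Talagrand, 1991, proof of Theorem 4.12). We use this to remove the outer clipping, split the sum over $j$, and remove the inner clippings. The contribution of $G$ is then at most
$$\frac2n\sum_{j<m}\max_{f\in\mathcal N}\|f_j-f_{j+1}\|_2\;\mathbb E\Big\|\sum_{i:\,x_i\in G}\xi_i\kappa_{x_i}\Big\|_2.$$
By (7), $\|f-f_j\|_2\le2\cdot2^{j/2}\rho$ for $j<m$, and these bounds sum to at most $7$. Also $\|f-f_m\|_2\le1$. The sum over $j$ is therefore at most $15$. By Lemma 3.2, the expectation is at most $2\sqrt n\,e^{h/4}$. Since $n=e^h$, this proves (6). ∎

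## 4 The Law of Robustness for Large Samples

**Theorem 4.1 (Improved law of robustness).** There is an absolute constant $a_0>0$ with the following property. Let $\mu$ be log-concave with $C_P(\mu)\le c/d$, assume (2), and fix a class of complexity $Q$. With probability at least $1-\delta$, every fit $f$ in the class satisfies
$$\operatorname{Lip}(f)\ge a_0L^\sharp=a_0\,\varepsilon\sqrt{\frac{d\Lambda}c}\,\min\Big\{\sqrt{\frac nQ},\frac nQ\Big\}.$$

*Proof.* Multiply the covariates by $\sqrt{d/(2c)}$, so that $C_P(\mu)\le1/2$. Put $\ell:=a\varepsilon\sqrt\Lambda/(\sqrt k+k)$ for a small absolute $a$, and let $\mathcal N$ be the net of Fact 2.1. It suffices to prove
$$\mathbb P\Big[\max_{f\in\mathcal N}\frac1n\sum_iz_if(x_i)>\frac{7\varepsilon}{64}\Big]\le\frac\delta8.\tag{8}$$

*Regularization.* Add independent $N(0,\eta I)$ noise to each $x_i$, with $\eta\le1/2$. The $z_i$ remain conditionally centered, and the new covariate law is regular with $C_P\le1$. The net is finite and its members are continuous, so (8) passes to the limit $\eta\to0$ by Fatou's lemma. We may therefore work in the setting of Section 3.

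*Choice of centering.* Fix $h_0\ge1$ such that the right side of (6) is at most $e^{-\sqrt h}/64$ whenever $h\ge h_0$. By (2), this is at most $\varepsilon/64$.

If $h/T\ge h_0$, take $b_f$ from Proposition 3.3. In this case $h\ge h_0$ and $\lambda\ge\Lambda/13200$.

Otherwise $\Lambda\le1+h_0$, and we take $b_f:=\int f\,d\mu$. Fact 2.2 bounds the tail of $f-b_f$, and the left side of (6) is at most $n^{-1/2}\le\varepsilon/64$.

In both cases, $f-b_f$ satisfies the hypothesis of Fact 2.3 with $\rho=C\ell/\sqrt\Lambda$, and $S:=\max_f\frac1n\sum_iz_ib_f(x_i)$ has mean at most $\varepsilon/64$.

*Accounting.* Changing one observation changes $S$ by at most $4/n$. McDiarmid's inequality and (2) give
$$\mathbb P[S>5\varepsilon/64]\le e^{-n\varepsilon^2/2048}\le\delta/16.$$
For small $a$ we have $8\rho(\sqrt k+k)\le\varepsilon/32$. By Fact 2.3, all the averages $\frac1n\sum_iz_i(f-b_f)(x_i)$ are then at most $\varepsilon/32$, except with probability $|\mathcal N|e^{-Q}\le\delta/16$. Adding the two bounds proves (8). ∎

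In the range of Peter's theorem, this lower bound is attained separately for each covariate law with enough total variance.

**Theorem 4.2 (Sharpness for each covariate law).** For $\alpha\in(0,1]$ there is a constant $C_\alpha$ with the following property. Let $\mu$ be log-concave with $C_P(\mu)\le c/d$ and $\operatorname{tr}\operatorname{Cov}(\mu)\ge\alpha c$, and take random-sign labels. Assume (2), and let
$$d\ge C_\alpha\log n,\qquad k\le61,\qquad C_\alpha\varepsilon\le\min\{k,1\}.$$
Then there is a class of complexity $Q=kn$ whose members are $C_\alpha L^\sharp$-Lipschitz and which contains a fit with probability at least $1-\delta$.

*Proof.* See Appendix A. ∎

The Gaussian law $N(0,I/d)$ satisfies these hypotheses with $c=\alpha=1$.

**Theorem 4.3 (Sharpness beyond the capacity condition).** Let $\mu$ be the product of $d$ Laplace laws of scale $d^{-1/2}$, for which one may take $c=4$, and take random-sign labels. Assume (2), and let
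$$d\ge C\log n,\qquad\varepsilon\le1/2,\qquad6\le k\le\log(nd).$$
Then there is a class of complexity $Q=kn$ whose members are $288L^\sharp$-Lipschitz and which contains a fit with probability at least $1-\delta$.

*Proof.* See Appendix B. ∎

For $d=n$ the quantity $\Lambda$ is bounded. Peter's degraded rate $\varepsilon\sqrt d\,n/Q$ is therefore attained in dimension $n$ throughout $6n\le Q\le n\log n$.

**Corollary 4.4 (The optimal capacity condition).** Assume (2). There are absolute constants $a,C>0$ such that the following hold.

(i) Let $\mu$ be log-concave with $C_P(\mu)\le c/d$, and let $Q\le\max\{61,a\Lambda\}\,n$. With probability at least $1-\delta$, every fit in the class has $\operatorname{Lip}(f)\ge L^\star$.

(ii) Let $d\ge C\log n$ and $\varepsilon\le1/2$. For the data of Theorem 4.3, some class with $Q\le C\Lambda n$ contains, with probability at least $1-\delta$, a fit with $\operatorname{Lip}(f)<L^\star$.

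*Proof.* For $k\le61$, part (i) is Theorem 4.7 of Peter (2026), combined with his Proposition 4.3. For $k\ge1$ we have $L^\sharp/L^\star=1536\sqrt{\Lambda/k}$, so Theorem 4.1 gives the rest of (i).

For (ii), take $k=K\Lambda$ with an absolute $K>(288\cdot1536)^2$. If $C$ is large, then $T\ge K$ and $\log d\ge K$. Hence $k=K+Kh/T\le\log(nd)$, and Theorem 4.3 applies. ∎

**Remark 4.5 (Concentration alone gives no gain).** Let $\mu$ be uniform on $N=\lfloor e^{ad}\rfloor$ points of the ball of radius $d^{-1/2}$, at mutual distances at least $d^{-1/2}$. By Hoeffding's lemma, $\mu$ satisfies the isoperimetry hypothesis of Bubeck and Sellke with constant $1$. Every sign assignment on these points extends to a $2\sqrt d$-Lipschitz function into $[-1,1]$. For large $n\le N^{1/3}$, the sample points are distinct with high probability, so $4^n$ random assignments contain an interpolant of random-sign labels with high probability. Thus (1) is attained at $Q\asymp n$, even when $\Lambda\asymp d$.

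## 5 Discussion and Open Problems

For log-concave covariates, a large sample replaces $d$ by $d\Lambda$ in both of Peter's bounds. The constructions show that no further uniform improvement is possible for $Q\le n\log(nd)$. We make no sharpness claim for larger $Q$, and we have not optimized the constants. Two questions remain.

1. *Dependence on the covariate law.* For $Q\le61n$, the threshold is the same for all laws in Theorem 4.2. At $Q=n\log n$ with $n\ge d$, the Gaussian bound (1) exceeds the Laplace threshold by a factor of order $\sqrt T$. What is the exact Gaussian threshold for $n\ll Q\ll n\log n$?

2. *Standard architectures.* Our matching classes are random finite families. Can networks of fixed depth attain $L^\sharp$ at the same complexity?

## Appendix A. A Construction for Every Covariate Law

*Proof of Theorem 4.2.* It suffices to treat $k\le1$, since the class for $k=1$ also serves for $1<k\le61$. Center and rescale so that $X\sim\mu$ has $C_P(\mu)\le1/2$ and $\mathbb E|X|^2\ge\alpha d/2$. Put
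$$s:=\lceil4h/T\rceil\le4\Lambda,\qquad\tau:=\frac\alpha{128s},\qquad u(x):=(x/|x|)^{\otimes s}.$$
Let $\nu:=\mu*N(0,\tau I)$. This law is regular with $C_P(\nu)\le1$, and below $P_t$ denotes its semigroup. By enlarging $C_\alpha$, we may take $T$, $d$ and $kn/\log(16/\delta)$ as large as needed.

*Step 1: nearly orthogonal features.* Let $m:=P_T\,\mathrm{id}$. The spectral gap gives $\int|m|^2d\nu\le de^{-2T}\le h$. Also $|x|$ has variance at most $1$ under $\nu$. Hence the set
$$G:=\{x:|x|\ge\sqrt{\alpha d}/2,\ |m(x)|\le2\sqrt h\}$$
has measure $q:=\nu(G)\ge1/2$. For a unit vector $e$, Fact 2.4(c) bounds the $L^{2s}(\nu)$ norm of $\langle x-m(x),e\rangle$ by $C\sqrt{sT}$. Since $sT\le4h+T$ and $h/d=e^{1-T}$, every $x'\ne0$ satisfies
$$\int_G\langle u(x),u(x')\rangle^2d\nu(x)\le\Big(\frac{C(h+T)}{\alpha d}\Big)^s\le e^{-sT/2}\le n^{-2}.\tag{9}$$

*Step 2: the class.* For a tensor $\gamma\in(\mathbb R^d)^{\otimes s}$ and a standard Gaussian vector $Z$, define
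$$F_\gamma(x):=\mathbb E_Z\sin\langle\gamma,u(x+\sqrt\tau Z)\rangle.$$
This is a Gaussian convolution of a function bounded by $1$, so $|F_\gamma|\le1$ and $\operatorname{Lip}(F_\gamma)\le\tau^{-1/2}$. Draw $N:=\lceil e^{kn/2}\rceil$ independent standard Gaussian tensors $\gamma_j$, and let
$$S:=\max_{j\le N}\frac1n\sum_iy_iF_{\gamma_j}(x_i).$$
We show that $\mathbb ES\ge a\sqrt k$ by selecting one index at random.

*Step 3: selection.* Let $\tilde x_i$ and $x_i'$ be obtained from $x_i$ by adding two independent $N(0,\tau I)$ vectors. Put
$$v:=\sum_iy_i\mathbf 1_G(\tilde x_i)u(\tilde x_i),\qquad\hat v:=v/|v|,$$
where $\hat v$ is a fixed unit tensor if $v=0$. We have $\mathbb E|v|^2=qn$, and (9) gives $\operatorname{Var}(|v|^2)\le n/4+2\le n$. Therefore
$$\mathbb E(|v|-\sqrt{qn})^2\le2.\tag{10}$$

Select the $\gamma_j$ that maximizes $\langle\gamma_j,\hat v\rangle$. Given the data and the added noise, the selected tensor has the law of
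$$\gamma+(\zeta-\langle\gamma,\hat v\rangle)\hat v,$$
where $\gamma$ is standard Gaussian and $\zeta$ is an independent maximum of $N$ standard normal variables. Put $\theta:=\mathbb E\zeta/\sqrt{qn}$. The bounds $a\sqrt{\log N}\le\mathbb E\zeta\le\sqrt{2\log N}$ give $a\sqrt k\le\theta\le\pi/2$. Write the displayed tensor as $\gamma+\theta v+R\hat v$. By (10) and $\operatorname{Var}\zeta\le1$, we have $\mathbb ER^2\le C$.

*Step 4: correlation.* Put $K:=\langle u(\tilde x_1),u(x_1')\rangle$. By (9),
$$\langle v,u(x_1')\rangle=y_1\mathbf 1_G(\tilde x_1)K+E,\qquad\mathbb EE^2\le1/n.$$
Together with (10), this gives $\mathbb E\langle\hat v,u(x_1')\rangle^2\le C/n$. The selection is symmetric in the observations and does not use $x_1'$. Since the sine is $1$-Lipschitz, we obtain
$$\begin{aligned}\mathbb ES&\ge\mathbb E\big[y_1\sin\big(\langle\gamma,u(x_1')\rangle+\theta y_1\mathbf 1_G(\tilde x_1)K\big)\big]-C/\sqrt n\\&=e^{-1/2}\,\mathbb E[\mathbf 1_G(\tilde x_1)\sin(\theta K)]-C/\sqrt n.\end{aligned}$$
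If $\tilde x_1\in G$, then
$$0\le1-K\le\frac s2\Big|\frac{\tilde x_1}{|\tilde x_1|}-\frac{x_1'}{|x_1'|}\Big|^2\le\frac{8s\,|\tilde x_1-x_1'|^2}{\alpha d}.$$
The last expression has mean $16s\tau/\alpha=1/8$. Consequently
$$\mathbb E[\mathbf 1_G(\tilde x_1)\sin(\theta K)]\ge q\sin\theta-\theta/8\ge\theta/6.$$
As $kn$ is large, $\mathbb ES\ge2a_1\sqrt k$ for an absolute $a_1>0$.

*Step 5: the fit.* Fix tensors for which the conditional mean of $S$ is at least $2a_1\sqrt k$. McDiarmid's inequality gives $S\ge a_1\sqrt k$, except with probability $e^{-a_1^2kn/2}\le\delta$.

Take the class $\{rF_{\gamma_j}\}_{j\le N}$ with $r:=\varepsilon/(a_1\sqrt k)$. The hypothesis $k\ge C_\alpha\varepsilon$ gives $r^2\le\varepsilon$. On the event above, some member has empirical loss at most $1-2rS+r^2\le1-\varepsilon$. By (3), the complexity is at most $kn$. Each member has Lipschitz constant at most $r/\sqrt\tau\le C_\alpha\varepsilon\sqrt{\Lambda/k}$. Undoing the rescaling proves the theorem. ∎

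## Appendix B. The Laplace Construction

*Proof of Theorem 4.3.* Multiply the covariates by $\sqrt d$. The absolute values of the coordinates are then independent standard exponential variables. Put
$$r:=k-5\ge k/6,\qquad s:=\lceil8\Lambda\rceil\le9\Lambda,\qquad b:=\lfloor d/s\rfloor.$$
Since $s\le18h$ and $d/h=e^{T-1}$ is large, $b\ge4e^{T/2}$. Also $r\le\log(nd)\le2h+T$.

*Step 1: a random predictor.* Choose $s$ disjoint blocks of $b$ coordinates. An element $\omega\in\Omega:=\{1,\dots,b\}^s$ selects one coordinate from each block. Let $U_\omega(x)$ be $4$ times the sum of the absolute values of the selected coordinates, and put
$$\pi_x(\omega):=e^{U_\omega(x)}/Z(x),\qquad Z(x):=\sum_{\omega\in\Omega}e^{U_\omega(x)}.$$
With independent standard exponential variables $E_\omega^+,E_\omega^-$, define
$$F(x):=\Big[\frac1r\Big(\max_\omega\log\frac{\pi_x(\omega)}{E_\omega^+}-\max_\omega\log\frac{\pi_x(\omega)}{E_\omega^-}\Big)\Big]_1.$$
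The normalization $Z(x)$ cancels, and each $U_\omega$ is $4\sqrt s$-Lipschitz. Hence $\operatorname{Lip}(F)\le8\sqrt s/r$.

*Step 2: sample points have nearly disjoint weights.* Write $\pi_i:=\pi_{x_i}$, and define the disjoint sets
$$\Omega_i:=\{\omega:\pi_j(\omega)\le\tfrac12e^{-r}\pi_i(\omega)\text{ for all }j\ne i\}.$$
The measure $\pi_x$ is a product over the blocks. Within one block, order the absolute values decreasingly. Their successive gaps are independent exponential variables of rates $1,2,\dots,b-1$. The square root of the $j$th largest weight in the block therefore has mean at most
$$\prod_{i<j}\frac i{i+2}=\frac2{j(j+1)}.$$
These bounds sum to at most $2$. By symmetry and independence of the blocks, $\mathbb E\sqrt{\pi_1(\omega)}\le(2/b)^s$ for every $\omega$. Hence
$$\mathbb E\,\pi_1(\Omega_1^c)\le n\sqrt{2e^r}\sum_\omega\mathbb E\sqrt{\pi_1(\omega)\pi_2(\omega)}\le n\sqrt{2e^r}\,(4/b)^s.$$
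Now $(4/b)^s\le e^{-sT/2}\le e^{-4h-4T}$. Markov's inequality and a union bound show that
$$\pi_i(\Omega_i)\ge1/2\quad\text{for all }i\le n,\tag{11}$$
except with probability at most $3/n\le0.01$.

*Step 3: the probability of interpolation.* Fix a sample satisfying (11), and put $\bar\pi(\omega):=\max_i\pi_i(\omega)$. Then $\sum_\omega\bar\pi(\omega)\le n$. For a tuple $(\omega_i)\in\prod_i\Omega_i$, consider the event that
$$\tfrac12e^{-r}\pi_i(\omega_i)\le E_{\omega_i}^{y_i}\le e^{-r}\pi_i(\omega_i)\qquad(i\le n),$$
while every other variable $E_\omega^\pm$ is at least $\bar\pi(\omega)$.

On this event, $\pi_i(\omega_i)/E_{\omega_i}^{y_i}\ge e^r$. Every other ratio $\pi_i(\omega)/E_\omega^\pm$ is at most $1$. For the variables $E_{\omega_j}^{y_j}$ with $j\ne i$, this follows from $\omega_j\in\Omega_j$. Thus $F(x_i)=y_i$ for all $i$.

The event has probability at least $e^{-2n}\prod_i\frac12e^{-r}\pi_i(\omega_i)$. Different tuples give disjoint events, because the variables lying below $\bar\pi$ determine the tuple. Summing and using (11), we find that $F$ interpolates with probability at least $(e^{-r-2}/4)^n\ge e^{-(r+3.4)n}$.

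*Step 4: the fit.* Draw $N:=\lceil e^{(r+4)n}\rceil$ independent copies $F_j$ of $F$, and let $S:=\max_j\frac1n\sum_iy_iF_j(x_i)$. By Steps 2 and 3, $S=1$ with probability at least $0.98$, so $\mathbb ES\ge0.96$. Fix copies for which the conditional mean is at least $0.96$. McDiarmid's inequality gives $S\ge3/4$, except with probability $e^{-n/50}\le\delta$.

On this event, the class $\{\varepsilon F_j\}_{j\le N}$ contains a function with empirical loss at most $1-\frac32\varepsilon+\varepsilon^2\le1-\varepsilon$. By (3), its complexity is at most $(r+5)n=kn$. In the original coordinates, each member has Lipschitz constant at most
$$8\varepsilon\sqrt{sd}/r\le144\,\varepsilon\sqrt{d\Lambda}/k=288L^\sharp.\qquad∎$$
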